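# On the Largest Difference Step of the Brent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Brent method for $n$ nonlinear equations uses a difference step and a sequence of orthogonal transformations. We determine how large the step may be in a semi-local convergence theorem for systems with a Lipschitz Jacobian. Let $a$ be the Kantorovich number of the starting point and $d$ the step bound in the same normalization, both in the spectral norm. No deterministic choice of the transformations guarantees convergence for $d$ beyond the order $1/(\sqrt n\log n)$. Householder reflections attain this order, while Givens rotations attain only $1/n$. The best bound valid for all choices at once is $(\sqrt2+o(1))/n$. For $d\ge C/n$, the condition $\sqrt n\,(a+d)\log(2+nd)\le c$ is sufficient with Householder reflections and, up to the constant, necessary for a guarantee with any deterministic choice.

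## 1. Introduction

Consider the system
$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:R^n\to R^n,\quad n\ge2. \tag{1.1}$$
Given $x^{(k)}$ and a difference step $h_k\ne0$, the Brent method [2] proceeds as follows.

Step 1. Put $y_1=x^{(k)}$. Take $Q_1=I$ if $k=0$. For $k>0$, either restart with $Q_1=I$ or retain the last matrix $Q_{n+1}$.

Step 2. For $j=1,\dots,n$, form the vector $\bar a_j$ whose $s$-th entry is $0$ for $s<j$ and
$$[f_j(y_j+h_kQ_je_s)-f_j(y_j)]/h_k\quad\text{for }s\ge j.$$
If $\bar a_j=0$, the method breaks down. Otherwise choose an orthogonal $U_j=\mathrm{diag}(I_{j-1},\bar U_j)$ with $\bar a_j^TU_j=\sigma_je_j^T$, and put
$$Q_{j+1}=Q_jU_j,\qquad y_{j+1}=y_j-\sigma_j^{-1}f_j(y_j)Q_{j+1}e_j.$$

Step 3. Put $x^{(k+1)}=y_{n+1}$.

A *rule* is a Borel function that selects $U_j$ from $\bar a_1,\dots,\bar a_j$. In a *Householder rule*, each $U_j$ is a reflection or the identity, with any sign convention. In the *Givens rule*, $U_j$ is a product of rotations in the planes $(j,j+1),\dots,(j,n)$, each annihilating one entry and leaving entry $j$ nonnegative.

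We use the Euclidean and spectral norms and the following assumption.

**(A)** $F$ is continuously differentiable, $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y$, and
$$\|F'(x^{(0)})^{-1}\|\le\beta,\qquad \|F'(x^{(0)})^{-1}F(x^{(0)})\|\le\eta,\qquad 0<|h_k|\le\delta.$$

The stronger assumption with Frobenius matrix norms is called (A$_F$). A pair $(a,d)$ of positive numbers is *safe* for a rule if the method is well defined and converges to a solution whenever (A) holds with $\beta L\eta\le a$ and $\beta L\delta\le d$. The *step threshold* of the rule is
$$d_n=\sup\{d:\ (a,d)\text{ is safe for some }a>0\}.$$

Brent [2], building on Brown [3], proved local quadratic convergence. The related theory of nonlinear ABS methods is surveyed in [4]. Wang and Huang [11] treated the method as an approximate Newton method and proved a semi-local theorem for arbitrary $U_j$, in Frobenius norms. Their hypotheses require $\beta L\delta<n^{-(n+3)/2}$. We know of no earlier result that determines the dependence of the step on $n$, or that distinguishes between rules in this respect.

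We prove the following statements for both versions of Step 1. Here and below, $c,C,C_0,C_1$ are positive absolute constants.

1. Every rule satisfies
$$\sqrt{\frac2{n(n+1)}}\le d_n\le\frac{C_0}{\sqrt n\log n}. \tag{1.2}$$
2. Householder rules have $d_n\asymp1/(\sqrt n\log n)$, and the Givens rule has $d_n\asymp1/n$. Some rules have $d_n=(\sqrt2+o(1))/n$.
3. Put
$$\Phi=\sqrt n\,(a+d)\log_2(2+nd). \tag{1.3}$$
If $\Phi\le1/500$, then $(a,d)$ is safe for Householder rules. If $\Phi\ge C$ and $d\ge C/n$, it is safe for no rule.

Thus the two usual implementations, which produce identical iterates with exact derivatives, have the best and the worst possible order of step threshold. The examples for the bounds $C/n$ and $(\sqrt2+o(1))/n$ satisfy (A$_F$). Hence, in the generality of [11], the factor $n^{-(n+3)/2}$ can be improved to $(\sqrt2+o(1))/n$ and no further.

These are worst-case results in exact arithmetic. The logarithms are shown to be necessary only in the spectral norm, and we do not determine the best $a$ for $d<C/n$.

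The logarithms come from triangular truncation [5], which Oswald [8] used in the analysis of linear SOR. Our convergence proof applies the dyadic argument of Rademacher and Menshov to the matrices $Q_j$. The examples valid for all rules rest on the completion theorem of Arveson [1] and Parrott [9].

## 2. A Linear Form of One Iteration

Fix an iteration and write $x,x^+,h$ for $x^{(k)},x^{(k+1)},h_k$. A subscript on a map, or on one of the matrices $A,E,J$, denotes a component or a row. Put
$$q^j_s=Q_je_s,\qquad V_j=\mathrm{span}\{q^j_s:s\ge j\},\qquad g_j=Q_j\bar a_j\in V_j,$$
and let $P_j$ be the orthogonal projector on $V_j$. Since $Q_{j+1}e_j=g_j/\sigma_j$, we have
$$y_{j+1}=y_j-f_j(y_j)g_j/\|g_j\|^2,\qquad V_{j+1}=V_j\cap g_j^\perp. \tag{2.1}$$
In particular, the increments $y_{j+1}-y_j$ are mutually orthogonal.

For a map $G$, define a matrix $E$ and a vector $\mathcal G$ by
$$E_j=\sum_{s\ge j}\frac{G_j(y_j+hq^j_s)-G_j(y_j)}h\,(q^j_s)^T,\qquad \mathcal G_j=G_j(y_j). \tag{2.2}$$
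If $F-G$ is affine with linear part $J$, then
$$g_j^T=J_jP_j+E_j,\qquad E_jP_j=E_j,\qquad E_j(y_j-x)=0. \tag{2.3}$$
Finally, denote
$$\phi(y,q)=\frac{F(y+hq)-F(y)}h-F'(y)q,\qquad \Gamma_m^2=\sum_{j\le m}\sum_{s\ge j}\phi_j(y_j,q^j_s)^2.$$
In this section $F'$ is assumed to be $L$-Lipschitz.

**Lemma 2.1.** *Let $F(x^*)=0$, $J=F'(x^*)$, $\|J^{-1}\|\le\beta_*$ and $r=\|x-x^*\|$. Suppose that $\Gamma_m\le\gamma$ for every $m\le n$ such that $y_m$ is defined and $\|y_m-x\|\le2r$. If*
$$\nu:=\beta_*\big(\gamma+\tfrac52\sqrt n\,Lr\big)<\tfrac12,$$
*then the iteration does not break down, and*
$$\|x^+-x^*\|\le\beta_*\|J(x^+-x^*)\|\le\frac{\nu}{1-\nu}\,r. \tag{2.4}$$

*Proof.* Take $x^*=0$ and $G(y)=F(y)-Jy$. Suppose that $y_1,\dots,y_m$ are defined, with $\|y_j\|\le\sqrt2r$ and $\|y_j-x\|\le2r$. This holds for $m=1$. Use (2.2) for $j\le m$, and set the remaining rows of $E$ and entries of $\mathcal G$ to zero. Since
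$$E_j=\nabla G_j(y_j)^TP_j+\sum_{s\ge j}\phi_j(y_j,q^j_s)(q^j_s)^T,$$
we have $\|E\|\le\gamma+\sqrt{2n}Lr$. Also $\|\mathcal G\|\le\sqrt nLr^2$. Hence $J+E$ is invertible, and
$$z=(J+E)^{-1}(Ex-\mathcal G)\quad\text{satisfies}\quad\|z\|\le\nu r/(1-\nu)\le r.$$

By (2.1) and (2.3), the vectors $g_1,\dots,g_m$ are the Gram–Schmidt orthogonalization of the first $m$ rows of $J+E$. So $g_m\ne0$ and $y_{m+1}$ is defined. For $j\le m$ we have $y_{m+1}-y_j\in V_j$ and $f_j(y_j)+g_j^T(y_{m+1}-y_j)=0$. By (2.3), this means
$$(J_j+E_j)y_{m+1}=E_jx-\mathcal G_j.$$
Thus $z-y_{m+1}\in V_{m+1}$, whereas $y_{m+1}-x\perp V_{m+1}$. The point $y_{m+1}$ therefore lies on the sphere with diameter $[x,z]$, and
$$\|y_{m+1}-x\|\le2r,\qquad\|y_{m+1}\|\le\tfrac12(\|x+z\|+\|x-z\|)\le\sqrt2r.$$
This completes the induction. For $m=n$ we get $x^+=z$, and $Jz=Ex-\mathcal G-Ez$ gives $\beta_*\|Jz\|\le\nu r+\nu\|z\|\le\nu r/(1-\nu)$. ∎

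**Lemma 2.2.** *For every rule,*
$$\Gamma_m\le\tfrac12L|h|\sqrt{n(n+1)/2}. \tag{2.5}$$
*For a Householder rule and every integer $t\ge0$,*
$$\Gamma_m\le\tfrac12L|h|\big(n2^{-t/2}+\sqrt n\big)+tL\sqrt{8n}\,\big(\|y_m-x\|+|h|\big). \tag{2.6}$$

*Proof.* For $\|q\|\le1$, we have $\|\phi(y,q)\|\le L|h|/2$, which gives (2.5). On the same set, $\phi$ is $2L$-Lipschitz in $y$ and $L|h|$-Lipschitz in $q$.

Let $Z_j$ be the matrix with columns $\phi(y_j,q^j_s)$, $1\le s\le n$. Then $\Gamma_m^2\le\sum_{j\le m}\|e_j^TZ_j\|^2$. For a Householder rule and $i<j$, the matrix $Q_j-Q_i$ has rank at most $j-i$ and norm at most $2$. Therefore
$$\|Z_j-Z_i\|_F^2\le8L^2\big(n\|y_j-y_i\|^2+h^2(j-i)\big). \tag{2.7}$$
By orthogonality of the increments, the right side is additive over adjacent intervals $[i,j]$.

Put $j(l)=1+2^l\lfloor(j-1)/2^l\rfloor$, so that
$$Z_j=Z_{j(t)}+\sum_{l=0}^{t-1}\big(Z_{j(l)}-Z_{j(l+1)}\big).$$
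For fixed $l$, the distinct intervals $[j(l+1),j(l)]$ do not overlap. Indices $j$ with the same interval select different rows of the same matrix. Hence (2.7) gives
$$\sum_{j\le m}\|e_j^T(Z_{j(l)}-Z_{j(l+1)})\|^2\le8nL^2\big(\|y_m-x\|^2+h^2\big).$$
Similarly, $j(t)$ takes at most $n2^{-t}+1$ values, so
$$\sum_{j\le m}\|e_j^TZ_{j(t)}\|^2\le(n2^{-t}+1)\,nL^2h^2/4.$$
The triangle inequality yields (2.6). ∎

## 3. The Semi-Local Convergence Theorems

If (A) holds and $\beta L\eta\le a<1/2$, the Newton–Kantorovich theorem [7] gives a unique solution $x^*$ with $\|x^*-x^{(0)}\|\le2\eta$. By the Banach lemma, we may take $\beta_*=\beta/(1-2a)$.

**Theorem 3.1.** *If $d\sqrt{n(n+1)/2}+12\sqrt n\,a<1$, then $(a,d)$ is safe for every rule, and the iterates converge to $x^*$.*

*Proof.* For $r\le2\eta$, (2.5) gives
$$\nu\le\frac{\frac12d\sqrt{n(n+1)/2}+5\sqrt n\,a}{1-2a}<\frac12.$$
By Lemma 2.1, each iteration reduces the error by a fixed factor less than one. ∎

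**Theorem 3.2.** *If $\Phi\le1/500$, then $(a,d)$ is safe for every Householder rule, and $\|x^{(k+1)}-x^*\|\le\frac12\|x^{(k)}-x^*\|$.*

*Proof.* Let $\lambda=\log_2(2+nd)$ and $t=\lceil2\lambda\rceil+3\le6\lambda$. Then $\frac12nd\,2^{-t/2}<0.18$. For $r\le2\eta$, (2.6) gives
$$(1-2a)\nu\le0.18+\tfrac12\sqrt n\,d+17\lambda\sqrt n(4a+d)+5\sqrt n\,a\le0.18+73\Phi\le0.326.$$
Since $a\le1/500$, we have $\nu\le1/3$. Apply Lemma 2.1. ∎

Both proofs use $F$ only on the ball of radius $5\eta+\delta$ about $x^{(0)}$.

For comparison, the forward-difference Newton method has a Jacobian error of at most $\gamma=\frac12\sqrt nL\delta$. Its error is multiplied by at most $\beta_*(\gamma+Lr/2)/(1-\beta_*(\gamma+Lr))$, so it converges when $\sqrt n\,d+5a<1$. We shall see that no rule gives the Brent method a comparable region.

## 4. Systems with a Prescribed Iteration

As in resisting-oracle arguments [6], we prescribe an iteration first and fit a system to it afterwards. We take $h=\delta=1$.

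Fix a rule and an orthonormal basis $p_1,\dots,p_n$, and write $v=p_n$. Starting with $Q_1=I$, give the rule the data $\bar a_j=Q_j^Tp_j$ for $j<n$. This defines $Q_1,\dots,Q_n$. We have $V_j=\mathrm{span}\{p_j,\dots,p_n\}$, and $Q_j$ depends only on $p_1,\dots,p_{j-1}$.

Choose points $x,x'$ and put $y_j=x'+P_j(x-x')$. Let $G$ satisfy $G(0)=0$ and $G'(0)=0$, with $G'$ being $L_0$-Lipschitz. Define $E$ and $\mathcal G$ by (2.2). Let $u$ be a unit vector with $u_n\ne0$. For $\varepsilon>0$ and real $\theta$, define $A$ by
$$A_j=p_j^T\quad(j<n),\qquad u^TA=\varepsilon\theta v^T,$$
and put
$$F(z)=A(z-x')+\varepsilon\,[G(z)-\mathcal G-E(z-x)]. \tag{4.1}$$
The Jacobian of $F$ has Lipschitz constant $L=\varepsilon L_0$.

**Lemma 4.1.** (i) *Applied to (4.1) at $x$, the method generates the prescribed $y_j$ and $Q_j$ for $j\le n$, and $g_n=\varepsilon\theta v/u_n$. If $\theta\ne0$, then $x^+=x'$.*

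(ii) *Suppose that $\theta\to\theta_0$ and $\tilde E\to E^0$ as $\varepsilon\to0$, with $\theta_0\ne u^TE^0v$. Then*
$$\varepsilon(A-\varepsilon\tilde E)^{-1}\to\frac{vu^T}{\theta_0-u^TE^0v}.$$

*Proof.* (i) Suppose that the method has reached $y_j$ and $Q_j$. By (2.3), $f_j(y_j)=A_j(y_j-x')$ and $g_j^T=A_jP_j$. For $j<n$ this gives $g_j=p_j$, and the next point is $y_j-p_jp_j^T(y_j-x')=y_{j+1}$. For $j=n$ it gives the stated $g_n$. Since $y_n-x'$ is a multiple of $v$, the last point is $x'$ when $\theta\ne0$.

(ii) Let $T$ have rows $e_1^T,\dots,e_{n-1}^T,u^T/\varepsilon$. Then $T(A-\varepsilon\tilde E)$ tends to the matrix with rows $p_1^T,\dots,p_{n-1}^T,\theta_0v^T-u^TE^0$. This limit is invertible and maps $v$ to $(\theta_0-u^TE^0v)e_n$. Since $\varepsilon T\to e_nu^T$, the assertion follows. ∎

**Lemma 4.2 (Breakdown).** *Let $x=0$, $x'\perp v$ and $\mu=u^TEv>0$. Then $(a,d)$ is unsafe whenever*
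$$d>\frac{L_0}\mu,\qquad a>\frac{L_0}\mu\Big(\|x'\|+\frac{\|E\|\|x'\|+\|\mathcal G\|}\mu\Big).$$
*In particular, if $x'=0$, then $d_n\le L_0/\mu$.*

*Proof.* Take $\theta=0$ and add $\varepsilon\rho e_n$ to (4.1), with $\rho>0$. The first iteration reaches $g_n=0$ with $f_n(y_n)=\varepsilon\rho$, and breaks down. With $J=F'(0)=A-\varepsilon E$, we have
$$J^{-1}F(0)=-x'-\varepsilon J^{-1}(Ex'+\mathcal G-\rho e_n).$$
Put $\beta=\|J^{-1}\|_F$. Lemma 4.1 gives $\varepsilon\beta\to1/\mu$, so it suffices to take $\varepsilon$ and $\rho$ small. ∎

The failure does not depend on an exactly zero pivot. For small $\theta\ne0$, the same construction gives $x^{(1)}=x'-(\rho u_n/\theta)v$, which is arbitrarily far away.

**Lemma 4.3 (Cycling).** *Let $G$ be odd, let $E^0$ be the matrix $E$ for $x=x'=0$, and let $\mu=u^TE^0v>0$. For all $a>0$ and $d>L_0/(2\mu)$, there is a system satisfying (A), with $\beta L\eta\le a$ and $\beta L\delta\le d$, on which the restarted method with $h_k=(-1)^k$ gives $x^{(k)}=(-1)^kx^{(0)}\ne0$.*

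*Proof.* For $\xi\perp v$ with $\|\xi\|\le1$, take $x=\varepsilon(v+\xi)$ and $x'=-x$. Put $w(\xi)=(\mathcal G-Ex)/\varepsilon$. This function is continuous and tends uniformly to $-E^0(v+\xi)$ as $\varepsilon\to0$. For small $\varepsilon$, Brouwer's theorem gives a solution of
$$\xi=\varepsilon\sum_{j<n}w_j(\xi)p_j.$$
Set $\theta=u^Tw(\xi)$. Then $\xi\to0$ and $\theta\to-\mu$.

The vectors $Ax$ and $\varepsilon^2w(\xi)$ have the same first $n-1$ entries and the same inner product with $u$, so they are equal. Hence $F(0)=0$, and $F$ is odd. Lemma 4.1 shows that the iteration with $h=1$ maps $x$ to $-x$. By oddness, the iteration from $-x$ with $h=-1$ has the same vectors $\bar a_j$ and ends at $x$.

Take $x^{(0)}=x$ and $\beta=\|F'(x)^{-1}\|_F$. Lemma 4.1(ii), with $\tilde E=E-G'(x)$, gives $\varepsilon\beta\to1/(2\mu)$. Also $\|F'(x)^{-1}F(x)\|\le\|x\|+\frac12\beta L\|x\|^2\to0$. ∎

In both lemmas, the system satisfies (A$_F$) if $G'$ is $L_0$-Lipschitz in the Frobenius norm.

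**Lemma 4.4.** *Let $B$ be an interval of $\{1,\dots,n\}$. For $j\le i$ in $B$, let $S_{ji}$ be $n\times n$ matrices of norm at most $1$. There is a smooth map $W:R^n\to R^n$ such that*

(i) *$W(0)=0$, $W'(0)=0$, $W(z)=0$ for $\|z\|\ge3$, and $W_j=0$ for $j\notin B$;*

(ii) *$W'$ is Lipschitz with an absolute constant $L_1$;*

(iii) *for $j\in B$, $z\in V_j$ and $\|z\|\le2$,*
$$W_j(z)=\sum_{i\in B,\ i\ge j}\frac{(p_i^Tz)(z^TS_{ji}z)}{i-j+1}.$$

*Proof.* We use the following theorem [1, 9]. A block matrix whose blocks $M_{ji}$ are prescribed for $i\ge j$ has a completion whose norm is the largest norm of the corners $(M_{ji})_{j\le t\le i}$. For real data the completion can be taken real, by passing to real parts.

Prescribe $M_{ji}=S_{ji}/(i-j+1)$. The norm of a corner is at most that of the scalar matrix $(1/(i-j+1))_{j\le t\le i}$. After reversing the rows, this is a section of the Hilbert matrix, so its norm is at most $\pi$. Thus there is a completion $M$ with $\|M\|\le\pi$.

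Define a trilinear map by $T_j(z,z',z'')=\sum_{i\in B}(p_i^Tz)\,z'^TM_{ji}z''$ for $j\in B$, and $T_j=0$ otherwise. For any vector $w$,
$$w^TT(z,z',z'')=\big((w_j)_{j\in B}\otimes z'\big)^TM\big((p_i^Tz)_{i\in B}\otimes z''\big).$$
Hence $T$ has norm at most $\pi$. Put $W(z)=\chi(\|z\|^2)T(z,z,z)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Then (i) is clear, and (ii) follows from the product rule. For $z\in V_j$, the terms with $i<j$ vanish, which gives (iii). ∎

## 5. Sharpness of the Convergence Conditions

We use three standard facts about a uniform point $\xi$ on the unit sphere of $R^N$:
$$\mathbb E|\xi_i\xi_l|\ge\frac2{\pi N},\qquad\mathbb E|\xi_i|\ge\sqrt{\frac2{\pi N}},\qquad\mathbb P(|\xi_i|>t)\le2e^{-Nt^2/2}. \tag{5.1}$$
Put $N_j=n-j+1$. If the basis $p_1,\dots,p_n$ is Haar distributed, then conditionally on $p_1,\dots,p_{j-1}$ the matrix $Q_j$ is fixed. For each $s\ge j$, the vector $(p_i^Tq^j_s)_{i\ge j}$ is then uniform on the unit sphere of $R^{N_j}$. In Theorems 5.1–5.3 we take $u=n^{-1/2}(1,\dots,1)^T$.

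**Theorem 5.1.** *For every rule and every $a>0$, the pair $(a,d)$ is unsafe if $d\ge C_0/(\sqrt n\log n)$.*

*Proof.* Take $x=x'=0$. Let $G$ be the map of Lemma 4.4 for $B=\{1,\dots,n\}$ and
$$S_{ji}=\sum_{s\ge j}\mathrm{sgn}(p_i^Tq^j_s)\,\mathrm{sgn}(v^Tq^j_s)\,q^j_s(q^j_s)^T.$$
Then
$$(Ev)_j=\sum_{s\ge j}\sum_{i\ge j}\frac{|p_i^Tq^j_s|\,|v^Tq^j_s|}{i-j+1}.$$
For a Haar basis, (5.1) gives $\mathbb E(Ev)_j\ge\frac2\pi\log N_j$. So some basis has
$$\mu\ge\frac{2\log n!}{\pi\sqrt n}\ge\frac{\sqrt n\log n}\pi.$$
Apply Lemma 4.2 and take $C_0=4L_1$. ∎

**Theorem 5.2.** *If $d\ge C/n$ and $\Phi\ge C$, then $(a,d)$ is unsafe for every rule. Moreover, $(C/\sqrt n,C/n)$ is unsafe for every rule even under* (A$_F$).

*Proof.* For bounded $n$, both assertions follow from Theorem 5.1 by enlarging $C$. Let $n$ be large, let $1\le\ell\le n/4$ be an integer, and put
$$K=\lfloor n/(2\ell+2)\rfloor,\qquad\kappa=\log(1+\ell)/\sqrt\ell.$$
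Then $K\ell\ge n/8$. Divide the first $K(\ell+1)$ indices into $K$ consecutive groups. Each consists of a leading index followed by an interval $B$ of length $\ell$. Put $t_i=7$ at leading indices, $t_i=1/(4\sqrt\ell)$ in the intervals $B$, and $t_i=0$ elsewhere. Take
$$x=0,\qquad x'=-\sum_it_ip_i,\qquad\text{so that}\quad y_j=-\sum_{i<j}t_ip_i,\quad\|x'\|\le8\sqrt{n/\ell}.$$

Let $W^B$ be the map of Lemma 4.4 for $B$ and
$$S_{ji}=S_j=\sum_{s\ge j}\mathrm{sgn}(v^Tq^j_s)\,q^j_s(q^j_s)^T.$$
The points $c_B=y_{1+\max B}$ are at distance at least $7$ from each other and from $0$. Thus the terms of
$$G(z)=\sum_BW^B(z-c_B)$$
have disjoint supports, $G$ vanishes near $0$, and $G'$ is $L_1$-Lipschitz.

For $j\in B$, put
$$w=y_j-c_B,\qquad b=\sum_{i\in B,\ i\ge j}\frac{p_i}{i-j+1},\qquad\kappa_j=b^Tw.$$
We have $w\in V_j$, $\|w\|\le1/4$ and $\|b\|\le\pi/\sqrt6$. The numbers $4\sqrt\ell\,\kappa_j$, $j\in B$, are the first $\ell$ harmonic numbers. Hence $0<\kappa_j\le\kappa/2$, and their mean over $B$ is at least $\kappa/8$.

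For $q=q^j_s$ with $s\ge j$, Lemma 4.4(iii) gives
$$G_j(y_j+q)-G_j(y_j)=\kappa_j\,\mathrm{sgn}(v^Tq)(1+2w^Tq)+(b^Tq)\,(w+q)^TS_j(w+q).$$
Here $1/2\le1+2w^Tq\le3/2$. As $s$ varies, the last terms form a vector of norm at most $\frac{25}{16}\|b\|<3$. Consequently
$$(Ev)_j\ge\frac{\kappa_j}2\sum_{s\ge j}|v^Tq^j_s|-3,\qquad\|E_j\|\le\kappa\sqrt n+3,\qquad|\mathcal G_j|\le\kappa.$$
The other rows of $E$ and entries of $\mathcal G$ vanish. Since $N_j\ge n/2$, a Haar basis gives
$$\mathbb E\mu\ge\frac{K\ell}{\sqrt n}\Big(\frac\kappa{16}\sqrt{\frac n\pi}-3\Big).$$
Now $\kappa\sqrt n\to\infty$ uniformly in $\ell$. So some basis has $\mu\ge cn\kappa$, and then $\|E\|/\mu$ and $\|\mathcal G\|/\mu$ are bounded by absolute constants. By Lemma 4.2, the pair
$$\Big(\frac{C_1}{\sqrt n\log(1+\ell)},\ \frac{C_1\sqrt\ell}{n\log(1+\ell)}\Big) \tag{5.2}$$
is unsafe.

For $\ell=1$, each $W^B$ has only one nonzero component. Then $G'$ is $L_1$-Lipschitz in the Frobenius norm too, and the second assertion follows.

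For the first assertion, Theorem 5.1 lets us assume $d<C_0/(\sqrt n\log n)$. For large $n$, this gives $d\le1/4$ and $\sqrt n\,d\log_2(2+nd)\le2C_0$. Hence
$$\sqrt n\,a\log_2(2+nd)\ge C-2C_0.$$
Take $\ell=\lfloor nd\rfloor$. Since $nd\ge C$, for large $C$ we have $\log(1+\ell)\ge\frac13\log_2(2+nd)$, and $(a,d)$ dominates (5.2) in both coordinates. ∎

**Theorem 5.3.** *The Givens rule has $d_n\le C/n$, even under* (A$_F$).

*Proof.* We may assume $n\ge3$. Let $m=\lfloor n/3\rfloor$ and $\omega=2^{-1/2}$. For $j\le m$, choose $p_j$ with coordinates
$$(\omega^{n-j},\omega^{n-j},\omega^{n-j-1},\dots,\omega)$$
in the basis $q^j_j,\dots,q^j_n$. This is a unit vector, and every rotation has angle $\pi/4$. Multiplying the rotations gives
$$q^{j+1}_s=\omega q^j_s-\sum_{j<t<s}\omega^{s-t+1}q^j_t-\omega^{s-j}q^j_j\qquad(s>j).$$
This relation is triangular, and on indices greater than $m$ it is a convolution. So for $s,t>m$, $r\ge1$ and $j+r\le m$, we have $(q^{j+r}_s)^Tq^j_t=b_{s-t}$, where $b_l=0$ for $l<0$ and
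$$\sum_{l\ge0}b_l\zeta^l=\Big(\frac{\omega-\zeta}{1-\omega\zeta}\Big)^r.$$

The asymptotics of these coefficients are known [10]. We need only $b_l^2\le0.99$, which we prove directly. The function has modulus one on the unit circle, so $\sum b_l^2=1$. Logarithmic differentiation gives
$$(l+1)b_{l+1}+(l-1)b_{l-1}=\lambda_lb_l,\qquad\lambda_l=\omega(3l-r).$$
Suppose that $b_l^2>0.99$. Then $l\ge1$, since $b_0=\omega^r$, and all other coefficients have modulus below $0.1$. The recurrence at $l$ gives $|\lambda_l|\le0.21l$, whence $|\lambda_{l+1}|\le3l$. The recurrence at $l+1$ then gives $l|b_l|\le0.1(l+2)+0.3l\le0.6l$, a contradiction.

It follows that the points $q^j_s$ with $j\le m<s$ are at mutual distance at least $1/10$. Let $\psi$ be a smooth radial bump of fixed profile, supported in the ball of radius $1/30$, with $\psi(0)=1$. For a unit vector $v\in V_{m+1}$, put
$$G_j(z)=\sum_{s>m}\mathrm{sgn}(v^Tq^j_s)\,\psi(z-q^j_s)\quad(j\le m),\qquad G_j=0\quad(j>m).$$
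The supports are disjoint and each bump occupies one component. So $G'$ has an absolute Lipschitz constant in the Frobenius norm. With $x=x'=0$, we get $(Ev)_j=\sum_{s>m}|v^Tq^j_s|$ for $j\le m$.

For uniform $v$, (5.1) gives
$$\mathbb E(Ev)_j\ge\sqrt{\frac2{\pi n}}\sum_{s>m}\|P_{m+1}q^j_s\|^2\ge\sqrt{\frac2{\pi n}}\,(n-2m).$$
Thus some $v$ has $\mu\ge cn$. Complete the basis with $p_n=v$ and apply Lemma 4.2. ∎

**Theorem 5.4.** *There are rules with $d_n=(\sqrt2+o(1))/n$, under either* (A) *or* (A$_F$).

*Proof.* Take $p_j=e_j$, so that $v=e_n$, and let $m=n-\lceil\sqrt n\rceil$. For $2\le j\le m$, choose an orthonormal basis $q^j_j,\dots,q^j_n$ of $V_j$ with $v^Tq^j_s=N_j^{-1/2}$. Rotate these bases by independent Haar orthogonal maps of $V_j\cap v^\perp$. By (5.1) and a union bound, for large $n$ we can arrange that any two of the vectors have inner product of modulus at most $\alpha=2n^{-1/8}$.

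Put $Q_j=[e_1,\dots,e_{j-1},q^j_j,\dots,q^j_n]$ for $2\le j\le m$, and $Q_j=I$ otherwise. Let the rule answer the data of Section 4 with $U_j=Q_j^TQ_{j+1}$, always take $U_n=I$, and use reflections on other data. Then $Q_{n+1}=I$, so the two versions of Step 1 agree on the cycle of Lemma 4.3.

Fix $0<\tau<1$. Choose a smooth radial function $0\le\chi\le1$ which equals $1$ for $\|z\|\le2$, vanishes for $\|z\|\ge R$, and satisfies
$$\|\nabla\chi(z)\|\le\tau/\|z\|,\qquad\|\nabla^2\chi(z)\|\le\tau/\|z\|^2.$$
A slowly varying function of $\log\|z\|$ will do, with $R$ depending only on $\tau$. Put $\psi(t)=\frac12\,\mathrm{sgn}(t)(|t|-\tau)_+^2$ and
$$H_j(z)=\sum_{s\ge j}\psi(z^Tq^j_s)\quad(2\le j\le m),\qquad H_j=0\quad\text{otherwise}.$$

Call $q^j_s$ *active* at $z$ if $|z^Tq^j_s|>\tau$. Any $k$ of the vectors have a Gram matrix of norm at most $1+k\alpha$. Let $k_0=\lceil2R^2/\tau^2\rceil$, and take $n$ so large that $k_0\alpha\le1$. If $k_0$ vectors were active at a point with $\|z\|\le R$, we would have $k_0\tau^2<2R^2$. So fewer than $k_0$ are active. Almost everywhere on this ball, the derivative of $H'$ in a direction $w$ therefore satisfies
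$$\|H''(z)w\|_F^2=\sum_{q\text{ active}}(q^Tw)^2\le(1+k_0\alpha)\|w\|^2.$$

Hence $H'$ has Frobenius Lipschitz constant $1+o(1)$ on the ball. Since $H(0)=0$ and $H'(0)=0$, the product rule shows that the odd map $G=\chi H$ has $L_0\le1+3\tau+o(1)$ on $R^n$, again in the Frobenius norm.

For $2\le j\le m$, we have $G_j(q^j_s)=\frac12(1-\tau)^2$, and so $(E^0v)_j=\frac12(1-\tau)^2\sqrt{N_j}$. Taking $u_j=\sqrt{2N_j/(n(n+1))}$ gives
$$\mu=\big((1-\tau)^2-o(1)\big)\frac n{2\sqrt2}.$$
By Lemma 4.3, $\limsup nd_n\le\sqrt2(1+3\tau)/(1-\tau)^2$. The rule does not depend on $\tau$, so we may let $\tau\to0$. Theorem 3.1 gives the reverse inequality. ∎

Together with Section 3, these theorems prove statements 1–3 of the Introduction. The failures in Theorems 5.1–5.3 occur in the first iteration. They limit a uniform bound $\delta$, but do not exclude longer steps in later iterations when $Q_{n+1}$ is retained.

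## 6. Steps Proportional to the Residual

The three step choices studied in [11] all satisfy $|h_k|=O(\|F(x^{(k)})\|)$. For such steps we obtain a starting condition whose order is sharp for the Steffensen choice. The iteration stops if a residual is zero.

**Theorem 6.1.** *Let $F$ satisfy the conditions on $F$ in* (A), *with $\eta=\beta\|F(x^{(0)})\|$, and let $K\ge1$.*

(i) *If $0<|h_k|\le K\beta\|F(x^{(k)})\|$ and*
$$K\beta L\eta\le\frac1{1500\sqrt n\log_2(2n)},$$
*then the method with any Householder rule converges quadratically to $x^*$.*

(ii) *For every rule, there is such a system with $K\beta L\eta\le C_0/(\sqrt n\log n)$ on which the step $h_0=K\beta\|F(x^{(0)})\|$ causes breakdown.*

*Proof.* (i) Put $\delta=2K\eta$, $a=\beta L\eta$ and $d=2Ka$. Then $\Phi\le1/500$. Write $r_k=\|x^{(k)}-x^*\|$. Suppose that $r_k\le2\eta$ and $|h_k|\le\delta$, as holds for $k=0$. The proof of Theorem 3.2 gives $\nu\le1/3$. By (2.4), $r_{k+1}\le r_k/2$ and
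$$\beta\|F(x^{(k+1)})\|\le\tfrac12r_k+\tfrac18\beta Lr_k^2\le2\eta.$$
So $|h_{k+1}|\le\delta$, and convergence follows by induction. Since $|h_k|=O(r_k)$, (2.5) gives $\nu=O(r_k)$ in Lemma 2.1. Hence $r_{k+1}=O(r_k^2)$.

(ii) Use the system of Theorem 5.1, as constructed in Lemma 4.2. It has $F(0)=\varepsilon\rho e_n$ and $\beta L\le C_0/(\sqrt n\log n)$, and neither $\beta$ nor $L$ depends on $\rho$. Choose $\rho=1/(K\beta\varepsilon)$. Then $h_0=K\eta=1$, so the method breaks down, and $K\beta L\eta=\beta L$. ∎

## References

[1] W. Arveson, Interpolation problems in nest algebras, *J. Funct. Anal.*, 20 (1975), 208–233.

[2] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.*, 10 (1973), 327–344.

[3] K.M. Brown, A quadratically convergent Newton-like method based upon Gaussian elimination, *SIAM J. Numer. Anal.*, 6 (1969), 560–569.

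[4] A. Galántai and E. Spedicato, ABS methods for nonlinear systems of algebraic equations, Report 5, DMSIA, University of Bergamo, 2007.

[5] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.*, 34 (1970), 43–68.

[6] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[7] J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[8] P. Oswald, On the convergence rate of SOR: a worst case estimate, *Computing*, 52 (1994), 245–255.

[9] S. Parrott, On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, *J. Funct. Anal.*, 30 (1978), 311–328.

[10] O. Szehr and R. Zarouf, $l_p$-norms of Fourier coefficients of powers of a Blaschke factor, *J. Anal. Math.*, 140 (2020), 1–30.

[11] Wang De-ren and Huang Zhi-jian, On the convergence of the Brent method, *J. Comput. Math.*, 12 (1994), 1–20.
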